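# Learning the order of a risk faster than the risk itself: selection of score functions up to recalibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A score function that ranks accidents by severity should order them like the conditional probability $Q_0$ of a severe injury. We measure its failure to do so by $D_p$, the $L^p$ distance between $Q_0$ and the best nondecreasing transform of the score. Twice $D_1$ is the largest mean cost of misrankings over all ways of pairing the items, within contexts or otherwise. We ask how small a meta-algorithm can make $D_p$ from $2n$ independent observations.

Suppose that one among a fixed number of candidate scores has $D_p=0$. With no other condition, the minimax rate is, up to logarithmic factors, $n^{-1/3-1/(6p)}$ for $1\le p\le 5/2$ and $n^{-1/p}$ for $p\ge5/2$. This is $n^{-1/2}$ in $L^1$ and $n^{-5/12}$ in $L^2$, whereas estimating $Q_0$ costs $n^{-1/3}$ and maximizing the empirical AUC can cost $n^{-1/4}$. We also determine the dependence on the number of candidates, and treat their convex combinations. For $p=1$, we prove an oracle inequality that requires no candidate to be correct. Its leading constant is 3, and no selection rule achieves a smaller one with high probability.

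**Keywords:** ensemble learning, isotonic regression, minimax rate, oracle inequality, ranking.

## 1 Introduction

### 1.1 Background

Ouni, Denis, Chauvel and Chambaz [12] rank generational classes (GCs) of light vehicles by passive safety. Their meta-algorithm combines a library of score functions so as to minimize a cross-validated ranking risk, which amounts to maximizing the area under the ROC curve (AUC). This criterion compares two independent accidents. The resulting score is then used for other comparisons, such as those of two GCs in the same context of accident.

One bound in [12] does not depend on the two accidents being independent. Inequality (5) there controls the excess ranking risk of a score $s$ by $2E|Q_0(Y)-s(Y)|$, where $Y$ gathers the context and the GC. An increasing transformation of $s$ changes this bound but changes no ranking, so we may minimize the bound over such transformations, or *recalibrations*. This raises the question that we address. How fast can a meta-algorithm drive the recalibrated error to zero? In particular, must it pay for learning a recalibration that ranking never uses?

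### 1.2 Earlier work

The oracle inequalities of [6, 12, 14] concern independent pairs. A bound on that ranking risk can be converted into a bound on the error after isotonic recalibration, at the price of a square root [11].

Another route is to estimate $Q_0$, for instance by fitting an isotonic regression on each candidate and comparing the fits. Selection by the loss after recalibration is advocated in [3]. For a known order, the estimation rate in $L^p$ is $n^{-1/3}$ when $p<3$ [19]. Least squares attains the same rate in $L^2$ in the monotone single index model [1]. To the best of our knowledge, no better guarantee on $D_p$ is available for arbitrary recalibrations and designs. The classical root-$n$ results for the index, such as [15], require regularity conditions.

The closest work is that of Pilliat, Carpentier and Verzelen [13], which builds on [10]. They show that the permutation of the rows of a bi-isotonic matrix can be easier to learn than the matrix. In particular, two monotone rows of length $n$, one above the other, can be ordered when their mean squared distance exceeds $n^{-5/6}$, up to logarithms. We meet the same exponent at $p=2$, and we borrow from these works the idea of locating the large variations of a monotone signal before testing. Our problem is different: the competing orders are arbitrary and unrelated to one another, the design is unknown, and $p$ is arbitrary.

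### 1.3 Methodology

We organize a tournament in the manner of minimum distance density estimation [7, 18]. The difficulty is that each candidate stands for an infinite-dimensional cone of regression functions. We show that, for any two candidates, a *single* bounded linear statistic measures the $L^1$ distance from *every* element of the first cone to the second cone. The argument combines the level-set description of the distance to monotonicity [2] with Edmonds' greedy algorithm [9]. For $p>1$, we weight this statistic using a confidence band of the kind studied in [8, 17].

### 1.4 Organization of the article

Section 2 describes the data and the libraries. Section 3 introduces $D_p$ and relates it to ranking. Section 4 constructs the linear statistics. Section 5 defines the meta-algorithm and gives its guarantees, and Section 6 gives the lower bounds. Section 7 discusses what remains open. All proofs are in the appendix.

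## 2 Data and their distribution

### 2.1 Modelling

Let $O=(Y,Z)$ have distribution $P$. Here $Y=(W,X)$ consists of a context and a GC and lies in a standard Borel space $\mathcal Y$, and $Z\in\{0,1\}$ indicates a severe injury. Set $Q_0(Y)=P(Z=1\mid Y)$.

We observe independent copies $O_1,\dots,O_{2n}$ of $O$, with $n\ge2$. This corresponds to retaining one occupant per accident, as in the cross-validated risk of [12]. We call $O_1,\dots,O_n$ the *test* observations and the others the *pilot* observations.

A *score* is a measurable map $s:\mathcal Y\to[0,1]$. We are given $K\ge2$ scores, trained on separate data and regarded as fixed. We consider two libraries $\mathcal S$, each with a complexity $L$:

- **(F)** $\mathcal S$ consists of the $K$ scores, and $L=\log K$;
- **(C)** $\mathcal S$ is their convex hull, as in super learning, and $L=K\log(2n)$.

In both cases,

$$\mathcal S\text{ induces at most }e^{2L}\text{ orders, ties included, on any }2n\text{ points}.\tag{1}$$

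Indeed, in case (C) the order is determined by the signs of $h=\binom{2n}{2}$ linear forms on $\mathbb R^K$. An arrangement of $h$ hyperplanes has at most $(2h+1)^K\le(2n)^{2K}$ faces.

### 2.2 Assumptions

Let $\mathcal G$ be the set of nondecreasing maps from $[0,1]$ to $[0,1]$.

**A1.** $L\le n$.

**A2.** There exist $s_*\in\mathcal S$ and $g_*\in\mathcal G$ such that $Q_0=g_*\circ s_*$ almost surely.

Assumption **A1** holds throughout; without it our upper bounds are trivial. Assumption **A2** is used only where stated. It says that some candidate orders correctly, and it allows $g_*$ to have jumps and flat parts. We assume nothing on the law of $Y$, and no margin condition.

Below, $C$ denotes a universal constant, and $C_p,c_p$ denote positive constants that depend only on $p$. Their values may change from line to line.

## 3 Statistical challenge: ranking up to recalibration

For $1\le p<\infty$, define

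$$D_p(s)=\inf_{g\in\mathcal G}\big(E_P|Q_0(Y)-g(s(Y))|^p\big)^{1/p}.$$

For instance, $D_2(s)^2$ is the excess Brier score that remains after the best monotone recalibration of $s$.

This loss also has a meaning purely in terms of ranking. Call *pairing* any joint law of $(Y,Y')$ whose two marginals are the law of $Y$. Independent sampling is a pairing. So is drawing two GCs independently given a common context, or drawing two items from the same size class. Say that $s$ *misranks* $(y,y')$ if

$$(s(y)-s(y'))(Q_0(y)-Q_0(y'))\le0,$$

so that ties in $s$ count as errors. The excess probability of error caused by ranking such a pair the wrong way is $|Q_0(y)-Q_0(y')|$. Set

$$\Gamma_p(s)=\sup_{\text{pairings}}E\big[|Q_0(Y)-Q_0(Y')|^p\,\mathbf 1\{s\text{ misranks }(Y,Y')\}\big].$$

**Proposition 1.** *For every score $s$ and every $p\ge1$,*

$$2D_p(s)^p\le\Gamma_p(s)\le2^pD_p(s)^p.$$

*In particular, $\Gamma_1(s)=2D_1(s)$.*

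Thus $D_1$ bounds the excess ranking risk under all pairings at once, and larger values of $p$ put more weight on serious errors. Proposition 1 is a population form of the duality between matchings and distance to monotonicity used in [2].

The AUC is a poor criterion for this loss, even when the library contains a perfect score.

**Proposition 2.** *There exist two scores on a four-point space, and for each $n$ a law satisfying **A2**, such that the score $\tilde s$ with the smaller empirical ranking risk satisfies*

$$\liminf_{n\to\infty}\,n^{1/4}E[D_1(\tilde s)]>0.$$

*The same holds for the excess ranking risk of $\tilde s$ on two GCs drawn independently given a common context.*

## 4 Shifting from a cone of recalibrations to a single linear statistic

We equip $\mathbb R^n$ with the normalized inner product $\langle f,f'\rangle=n^{-1}\sum_if_if'_i$ and the normalized norms $\|f\|_p=(n^{-1}\sum_i|f_i|^p)^{1/p}$. Inequalities, absolute values and powers of vectors are coordinatewise. We write $[n]=\{1,\dots,n\}$ and $\phi(A)=\sum_{i\in A}\phi_i$.

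A score $s$ defines the closed convex cone

$$\mathcal C_s=\{g\in\mathbb R^n:\ g_i\le g_j\text{ whenever }s(Y_i)\le s(Y_j)\}.$$

Call $U\subset[n]$ an *upper set* if $\mathbf 1_U\in\mathcal C_s$. Given weights $w\in\mathbb R_+^n$, let

$$\Phi(s,w)=\{\phi\in\mathbb R^n:\ |\phi|\le w\text{ and }\langle\phi,g\rangle\le0\text{ for all }g\in\mathcal C_s\}.$$

If $\phi\in\Phi(s,w)$ and $\langle\phi,f\rangle>0$, then $\phi$ certifies that $f\notin\mathcal C_s$. By linear programming duality,

$$\max_{\phi\in\Phi(s,\mathbf 1)}\langle\phi,f\rangle=\min_{g\in\mathcal C_s}\|f-g\|_1=:d(f,s).\tag{2}$$

The next lemma shows that knowing the order of the entries of $f$ is enough to find the best certificate.

**Lemma 3.** *Let $i_1,\dots,i_n$ enumerate $[n]$, and set $A_m=\{i_1,\dots,i_m\}$ and $A_0=\emptyset$. Define*

$$F(A)=\min_{U\text{ upper set}}w(A\triangle U),\qquad\phi_{i_m}=F(A_m)-F(A_{m-1}).\tag{3}$$

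*Then $\phi\in\Phi(s,w)$. Moreover, $\phi$ maximizes $\langle\cdot,f\rangle$ over $\Phi(s,w)$ simultaneously for all $f\in[0,1]^n$ such that $f_{i_1}\ge\dots\ge f_{i_n}$.*

For $p>1$, let $\Pi_s$ be the projection onto $\mathcal C_s$ in the norm $\|\cdot\|_p$. It is unique by strict convexity. Any band that contains a vector provides weights suited to its $L^p$ distance from $\mathcal C_s$.

**Lemma 4.** *Let $p>1$, and let $\ell\le q\le u$ be vectors in $[0,1]^n$. Set $r=|q-\Pi_sq|$ and*

$$w=\big(|u-\Pi_s\ell|+|\Pi_su-\ell|\big)^{p-1}.\tag{4}$$

*Then $\Pi_sq\in[0,1]^n$, and*

$$\max_{\phi\in\Phi(s,w)}\langle\phi,q\rangle\ge\|r\|_p^p,\qquad\|w\|_2\le C_p\big(\|(u-\ell)^{p-1}\|_2+\|r^{p-1}\|_2\big).$$

## 5 Building a meta-algorithm

### 5.1 General presentation and oracle inequality

Fix $p\ge1$. Draw a uniform permutation of $[2n]$, independently of the data, and use it to break ties. Each score then sorts the $2n$ observations. For a *challenger* $s'\in\mathcal S$ and a *defender* $s\in\mathcal S$, proceed as follows.

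1. Choose weights $w=w_{s',s}$. If $p=1$, take $w=\mathbf 1$. The case $p>1$ is described in Section 5.2.
2. Enumerate the test observations by decreasing $s'$, and let $\phi_{s',s}\in\Phi(s,w)$ be given by (3).
3. With $\mathbf Z=(Z_1,\dots,Z_n)$, set $T(s',s)=\langle\phi_{s',s},\mathbf Z\rangle/\|w\|_2$, or $T(s',s)=0$ if $w=0$.

The meta-algorithm returns

$$\hat s_p\in\operatorname*{arg\,min}_{s\in\mathcal S}\ \max_{s'\in\mathcal S}T(s',s).\tag{5}$$

The statistic $T$ depends on the two scores only through the orders that they induce on the sample. By (1), the optimization is therefore over finitely many values.

**Proposition 5.** *In cases (F) and (C), for every $P$ and every $x>0$, with probability at least $1-e^{-x}$,*

$$D_1(\hat s_1)\le3\inf_{s\in\mathcal S}D_1(s)+C\sqrt{\frac{L+x}{n}}.$$

Assumption **A2** is not needed here, and $\hat s_1$ estimates no recalibration. By Proposition 1, the bound covers comparisons within contexts, although no two observations need share a context.

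### 5.2 The case $p>1$

Set $\lambda=2\log(2n)$. Sort the observations by increasing $s'$. For a test observation $i$, let $\bar Z^+_{i,m}$ be the mean label of the $m$ pilot observations that come next after $i$. Let $\bar Z^-_{i,m}$ be the mean label of the $m$ pilot observations that come last before $i$. Define

$$u_i=1\wedge\min_m\Big(\bar Z^+_{i,m}+\sqrt{\lambda/m}\Big),\qquad\ell_i=0\vee\max_m\Big(\bar Z^-_{i,m}-\sqrt{\lambda/m}\Big),\tag{6}$$

where $m\ge1$ ranges over the values for which the mean exists. If there is no such value, set $u_i=1$ or $\ell_i=0$, respectively. The weights $w_{s',s}$ are given by (4) with this band.

Our main result involves the rate

$$\psi_p(n,L)=\sqrt{\frac Ln}\;n^{-(p-1)/3}+\Big(\frac Ln\Big)^{\min(p,2)/2}.$$

**Proposition 6.** *Let $1\le p<\infty$ and assume **A2**. In cases (F) and (C),*

$$E\big[D_p(\hat s_p)^p\big]\le C_p\,\psi_p(n,L)\,(\log2n)^{\nu_p},$$

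*where $\nu_p=(p-1)/3$ if $p<5/2$ and $\nu_p=1$ otherwise.*

In particular,

$$E[D_2(\hat s_2)^2]\le C\big(\sqrt L\,n^{-5/6}+L/n\big)(\log 2n)^{1/3}.$$

For fixed $K$, the Brier score lost by choosing the order from the data is thus negligible compared with the $n^{-2/3}$ that a subsequent recalibration costs in the worst case.

## 6 Optimality

The following lower bound holds for procedures that know the law of $Y$ and may return any score, inside or outside the library.

**Proposition 7.** *Let $1\le p<\infty$, and let $H$ be an integer with $1\le H\le n$. There exist a finite space $\mathcal Y$, a law of $Y$, and $H+1$ scores whose convex hull contains a set $\mathcal S_0$ of $2^H$ scores, such that every procedure $\hat s$ satisfies*

$$\sup_PE\big[D_p(\hat s)^p\big]\ge c_p\,\psi_p(n,H).$$

*The supremum is over the laws $P$ that have this marginal and satisfy **A2** with $s_*\in\mathcal S_0$.*

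In case (F), take $H=\min(n,\lfloor\log_2K\rfloor)$, repeating scores if necessary. In case (C), take $H=K-1$. Propositions 6 and 7 then identify the minimax value of $E[D_p^p]$ under **A2**, for the least favorable library, up to powers of $\log n$:

$$\psi_p(n,\log K)\quad\text{in case (F)},\qquad\psi_p(n,K)\quad\text{in case (C)}.$$

In case (F) with $p=1$ the bounds match up to constants, and the rate is $\sqrt{\log K/n}$. For fixed $K$, taking $p$-th roots gives the exponents announced in the abstract.

The hardest instances for $1<p<5/2$ and fixed $K$ are staircases with about $n^{1/3}$ steps, whose positions the data cannot locate. The candidates disagree inside many short blocks, and only the blocks that contain a step matter.

Finally, the constant 3 in Proposition 5 cannot be lowered. The analogous fact for density estimation is proved in [5].

**Proposition 8.** *For every $c<3$ there is $\gamma>0$ with the following property. For every $n$ there are two scores such that any procedure $\hat s$ returning one of them satisfies, for some $P$ and with probability at least $1/3$,*

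$$D_1(\hat s)\ge c\min\{D_1(s_1),D_1(s_2)\}+\gamma.$$

## 7 Discussion

When a fixed library contains a correct order, that order can be learned polynomially faster than $Q_0$ in every $L^p$ with $p<3$. The gain is largest for $p=1$, the loss that governs the ranking risk under arbitrary pairings.

Our results have limits. The upper and lower bounds differ by logarithmic factors when $p>1$, and in case (C). For $p>1$ we rely on **A2**, and we do not know the best oracle inequality without it. The examples behind Propositions 2 and 7 are step functions, so faster rates may hold under a nontrivial margin condition such as that of [12].

On the practical side, we analyze a single validation split and report no application to accident data. In case (F), the meta-algorithm needs $K^2$ certificates, each computable from its weights in $O(n^2)$ operations. In case (C), it enumerates orders, and their number is polynomial in $n$ only for fixed $K$. An efficient version for large convex libraries remains to be found.

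## A Appendix

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $g\in\mathcal G$ and set $r=|Q_0-g\circ s|$. On a misranked pair, $|Q_0(y)-Q_0(y')|\le r(y)+r(y')$. Hence the integrand of $\Gamma_p$ is at most $2^{p-1}(r(y)^p+r(y')^p)$, which gives the upper bound.

For the lower bound, let $\mu$ be the law of $(Q_0(Y),s(Y))$ on $[0,1]^2$. Every coupling of $\mu$ with itself lifts to a pairing, by disintegration. The function

$$c\big((q,t),(q',t')\big)=|q-q'|^p\,\mathbf 1\{(q-q')(t-t')\le0\}$$

is bounded, symmetric and upper semicontinuous. By Kantorovich duality [16, Theorem 5.10], $\Gamma_p(s)$ is the infimum of $\int(a_1+a_2)\,d\mu$ over continuous $a_1,a_2$ such that $a_1(z)+a_2(z')\ge c(z,z')$ for all $z,z'$.

Given such a pair, $a=(a_1+a_2)/2$ satisfies $a(z)+a(z')\ge c(z,z')$, and in particular $a\ge0$. Therefore, whenever $t\le t'$,

$$q-a(q,t)^{1/p}\le q'+a(q',t')^{1/p}.$$

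Define $g(t')=0\vee\sup\{q-a(q,t)^{1/p}:q\in[0,1],\,t\le t'\}$. Then $g\in\mathcal G$ and $|q-g(t)|^p\le a(q,t)$ everywhere. Thus $2D_p(s)^p\le2\int a\,d\mu$, and we conclude by taking the infimum. □

*Proof of Proposition 2.* Set $N=2n$ and $\pi=N^{-1/4}$. Let $W$ and $X$ be independent Bernoulli variables with parameters $\pi$ and $1/2$. Let $Q_0=1/4$ if $W=0$, and $Q_0=1/2+X/4$ if $W=1$. Take

$$s_1=(2W+X)/3,\qquad s_2=(2W+1-X)/3.$$

Assumption **A2** holds with $s_*=s_1$. Both $D_1(s_2)$ and the within-context excess risk of $s_2$ equal $\pi/8$.

The two scores agree on pairs with different contexts and have the same ties. Hence the empirical ranking risk of $s_2$ minus that of $s_1$ is a positive multiple of $S_0+S_1$, where

$$S_k=\sum_{i,j:\,W_i=W_j=k}(Z_i-Z_j)(X_i-X_j).$$

Let $N_k$ count the observations with $W=k$. The sum $S_0$ is $2N_0^2$ times the empirical covariance of two independent variables with variances $3/16$ and $1/4$. So $S_0/N^{3/2}$ converges in law to $\mathcal N(0,3/16)$. Moreover, $|S_1|\le N_1^2$, and $N_1^2/N^{3/2}\to1$ in probability. The probability of selecting $s_2$ therefore has lower limit at least $\Pr(\mathcal N(0,3/16)<-1)>0$. □

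### A.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Upper sets are stable under union and intersection. For $a,b,u,v\in\{0,1\}$,

$$|a\vee b-u\vee v|+|a\wedge b-u\wedge v|\le|a-u|+|b-v|.$$

It follows that $F$ is submodular: $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$. If $i_m\in A$, applying this to $A_{m-1}$ and $A\cap A_m$ yields

$$\phi_{i_m}\le F(A\cap A_m)-F(A\cap A_{m-1}).$$

Summing over such $m$ and using $F(\emptyset)=0$ gives $\phi(A)\le F(A)$ for every $A$. By (3), equality holds for each $A_m$.

In particular, $\phi(U)\le0$ for every upper set $U$, and $\phi([n])=0$. Every element of $\mathcal C_s$ is a constant plus a nonnegative combination of indicators of upper sets, so $\langle\phi,g\rangle\le0$ on $\mathcal C_s$. Adding $i$ to a set changes $F$ by at most $w_i$, so $|\phi|\le w$. Thus $\phi\in\Phi(s,w)$.

Now let $\phi'\in\Phi(s,w)$. For every $A$ and every upper set $U$,

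$$\phi'(A)\le\phi'(A)-\phi'(U)\le w(A\triangle U),$$

so $\phi'(A)\le F(A)$. If $f$ is as in the statement, each set $\{i:f_i>t\}$ is one of the $A_m$. Hence

$$n\langle\phi',f\rangle=\int_0^1\phi'(\{f>t\})\,dt\le\int_0^1F(\{f>t\})\,dt=n\langle\phi,f\rangle.\qquad\square$$

*Proof of Lemma 4.* Write $\Pi=\Pi_s$ and $\sigma(x)=\operatorname{sign}(x)|x|^{p-1}$. We first establish three properties of $\Pi$.

*(a) If $f\le f'$, then $\Pi f\le\Pi f'$.* Let $h=\Pi f$ and $h'=\Pi f'$. By convexity of $|\cdot|^p$, coordinatewise,

$$|f-h\wedge h'|^p+|f'-h\vee h'|^p\le|f-h|^p+|f'-h'|^p.$$

Both $h\wedge h'$ and $h\vee h'$ belong to $\mathcal C_s$, so uniqueness of the projection forces $h\wedge h'=h$. Since $\Pi$ fixes constants, it maps $[0,1]^n$ into itself.

*(b) With $h=\Pi f$, we have $\langle\sigma(f-h),h\rangle=0$ and $\langle\sigma(f-h),g\rangle\le0$ for all $g\in\mathcal C_s$.* These are the first-order conditions for minimization over a convex cone.

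*(c) For $g\in\mathcal C_s$, we have $\|\sigma(\Pi f-g)\|_2\le C_p\|\sigma(f-g)\|_2$.* Let $h=\Pi f$, $x=f-g$ and $y=h-g$. For small $\tau>0$, the vector $h-\tau\sigma(y)$ lies in $\mathcal C_s$. Indeed, suppose that $s(Y_i)\le s(Y_j)$. If $h_i<h_j$, the inequality survives a small perturbation. If $h_i=h_j$, then $y_i\ge y_j$, and the perturbation has the right sign. By (b), it follows that

$$\langle\sigma(x-y),\sigma(y)\rangle\ge0.$$

On the other hand, distinguishing the cases $|y_i|\ge2|x_i|$ and $|y_i|<2|x_i|$ shows that

$$\sigma(x_i-y_i)\sigma(y_i)\le(6^{p-1}+2^{p-1})|x_i|^{2p-2}-2^{1-p}|y_i|^{2p-2}.$$

Summing over $i$ proves (c).

We return to the lemma. By (a), $q-\Pi q\le u-\Pi\ell$ and $\Pi q-q\le\Pi u-\ell$, so $r^{p-1}\le w$. By (b), $\sigma(q-\Pi q)$ then belongs to $\Phi(s,w)$, and its inner product with $q$ is $\|r\|_p^p$. This proves the first inequality.

For the second, set $g=\Pi q$. Then

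$$w^{1/(p-1)}\le|u-g|+|\ell-g|+|\Pi u-g|+|\Pi\ell-g|.$$

Apply (c) to the last two terms, and note that $|u-g|$ and $|\ell-g|$ are both at most $(u-\ell)+r$. □

### A.3 Proofs of Propositions 5 and 6

Write $q=(Q_0(Y_i))_{i\le n}$ and $\varepsilon=\sqrt{L/n}$. Let $P_n$ be the empirical law of $Y_1,\dots,Y_n$. Both proofs use the following two controls.

**Noise.** Let $\mathcal F$ be generated by all the $Y_i$, the pilot labels and the tie-breaking permutation. Given $\mathcal F$, the test labels are independent with means $q_i$. The pairs $(\phi_{s',s},w_{s',s})$ are then fixed, and by (1) they take at most $e^{4L}$ values. Set

$$\xi=\max_{s',s}\frac{|\langle\phi_{s',s},\mathbf Z-q\rangle|}{\|w_{s',s}\|_2},$$

with $0/0=0$. Since $|\phi_{s',s}|\le w_{s',s}$, Hoeffding's inequality gives

$$\Pr(\xi>t\mid\mathcal F)\le2e^{4L-2nt^2},\qquad\text{hence}\qquad E[\xi^k\mid\mathcal F]\le C\varepsilon^k\quad(1\le k\le2).\tag{7}$$

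**Design.** Let $\mathcal A_s$ be the class of sets

$$\big(\{Q_0>t'\}\cap\{s\notin I\}\big)\cup\big(\{Q_0\le t\}\cap\{s\in I'\}\big),$$

where $t,t'\in[0,1]$ and $I,I'$ are half-lines unbounded above, possibly empty. It has at most $(m+1)^4$ traces on $m$ points. By (1), the class $\mathcal A=\bigcup_{s\in\mathcal S}\mathcal A_s$ has at most $e^{2L}(2n+1)^4$ traces on $2n$ points.

Let $\mu_1$ be the uniform law on the diagonal of $[0,1]^2$. For $p>1$, let $\mu_p$ be the probability measure with density $p(p-1)(t'-t)^{p-2}$ on $\{0\le t<t'\le1\}$. For $a,b\in[0,1]$,

$$|a-b|^p=\int\mathbf 1\{(a>t',\,b\le t)\text{ or }(a\le t,\,b>t')\}\,d\mu_p(t,t').$$

Consequently,

$$\text{for all }g\in\mathcal G,\quad|Q_0-g\circ s|^p\text{ is a mixture of indicators of sets in }\mathcal A_s.\tag{8}$$

*Proof of Proposition 5.* Fix $s,s'\in\mathcal S$. By (2), $\langle\phi_{s',s},q\rangle\le d(q,s)$.

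Let $f\in\mathcal C_{s'}$ attain $d(q,s')$; by clipping, we may take $f\in[0,1]^n$. Its entries are nonincreasing along the enumeration that defines $\phi_{s',s}$. Lemma 3 and (2) thus give $\langle\phi_{s',s},f\rangle=d(f,s)$. Since $|\phi_{s',s}|\le1$,

$$\langle\phi_{s',s},q\rangle\ge d(f,s)-\|q-f\|_1\ge d(q,s)-2d(q,s').$$

By (5), for every $s'\in\mathcal S$,

$$d(q,\hat s_1)-2d(q,s')-\xi\le T(s',\hat s_1)\le\max_{s''}T(s'',s')\le d(q,s')+\xi.$$

Let $\zeta=\sup_{A\in\mathcal A}|P_n(A)-P(A)|$. We have $d(q,s)=\inf_{g\in\mathcal G}\int|Q_0-g\circ s|\,dP_n$, so (8) yields $|d(q,s)-D_1(s)|\le\zeta$ for all $s\in\mathcal S$. Therefore

$$D_1(\hat s_1)\le3\inf_{s\in\mathcal S}D_1(s)+2\xi+4\zeta.$$

To bound $\zeta$, we use three standard facts [7, Chapters 2–4]. The uniform deviation over a class of sets has mean at most $2\sqrt{\log(2S)/n}$ if the class has at most $S$ traces on $n$ points. It has mean at most $C\sqrt{V/n}$ if the class has VC dimension $V\geq 1$. It exceeds its mean by $t$ with probability at most $e^{-2nt^2}$.

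In case (C), apply the first and third facts to $\mathcal A$. In case (F), apply the second and third to each $\mathcal A_s$, whose VC dimension is bounded by a universal constant, and take a union bound. In both cases,

$$\Pr(\zeta>C\varepsilon+t)\le e^{L-2nt^2}.$$

Together with (7), this completes the proof. □

*Proof of Proposition 6.* For $p=1$, integrate the bound of Proposition 5. Now let $p>1$, and let $\ell,u$ be the band (6) built from $s'=s_*$.

*Step 1: the band.* Let $\Omega\in\mathcal F$ be the following event: on every block of $m$ consecutive pilot observations in the order of $s_*$, and for every $m$, the mean of $Z-Q_0(Y)$ is at most $\sqrt{\lambda/m}$ in absolute value. Hoeffding's inequality gives $\Pr(\Omega^c)\le2n^2e^{-2\lambda}\le1/n$. By **A2**, $\ell\le q\le u$ on $\Omega$.

Fix a test index $i$, and sort observation $i$ together with the pilot observations by $s_*$. Let $\tilde q_1\le\dots\le\tilde q_{n+1}$ be the corresponding values of $Q_0$, and let $R$ be the rank of $i$. Put $\tilde q_k=0$ for $k<1$ and $\tilde q_k=1$ for $k>n+1$. On $\Omega$, for every $m\ge1$,

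$$u_i-\ell_i\le\tilde q_{R+m}-\tilde q_{R-m}+4\sqrt{\lambda/m}.$$

By exchangeability, $R$ is uniform on $[n+1]$ and independent of $\tilde q$. Telescoping then gives $E[\tilde q_{R+m}-\tilde q_{R-m}]\le2m/n$. For $0<t\le1$, choose $m=\lceil64\lambda/t^2\rceil$. Markov's inequality yields

$$\Pr(\Omega\cap\{u_i-\ell_i>t\})\le\frac{4m}{nt}\le\frac{260\lambda}{nt^3}.$$

Set $\beta=\mathbf 1_\Omega\,\big\||u-\ell|^{p-1}\big\|_2$. We obtain

$$E[\beta^2]\le\int_0^1(2p-2)\,t^{2p-3}\min\Big(1,\frac{260\lambda}{nt^3}\Big)dt,$$

and hence

$$E[\beta]\le\begin{cases}C_p(\lambda/n)^{(p-1)/3}&\text{if }p<5/2,\\ C_p\,n^{-1/2}\log(2n)&\text{if }p\ge5/2.\end{cases}\tag{9}$$

*Step 2: the tournament.* By **A2**, $q\in\mathcal C_{s_*}$. So $T(s',s_*)\le\xi$ for every challenger $s'$, and (5) implies $T(s_*,\hat s_p)\le\xi$. It follows that

$$\langle\phi_{s_*,\hat s_p},q\rangle\le2\xi\,\|w_{s_*,\hat s_p}\|_2.$$

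The entries of $q$ are nonincreasing along the enumeration by decreasing $s_*$. By Lemma 3, the left-hand side is therefore the maximum of $\langle\cdot,q\rangle$ over $\Phi(\hat s_p,w_{s_*,\hat s_p})$. Set $r=|q-\Pi_{\hat s_p}q|$. On $\Omega$, Lemma 4 gives

$$\|r\|_p^p\le C_p\,\xi\,\big(\beta+\|r^{p-1}\|_2\big).$$

If $p\le2$, then $2p-2\le p$, and $\|r^{p-1}\|_2\le\|r\|_p^{p-1}$ by Jensen's inequality. If $p\ge2$, then $\|r^{p-1}\|_2\le\|r\|_p^{p/2}$ because $r\le1$. In either case, on $\Omega$,

$$\|r\|_p^p\le C_p\big(\xi\beta+\xi^{\min(p,2)}\big).$$

Since $\beta$ is $\mathcal F$-measurable, (7) yields

$$E\|r\|_p^p\le C_p\big(\varepsilon E[\beta]+\varepsilon^{\min(p,2)}\big)+1/n.\tag{10}$$

*Step 3: from the sample to the population.* We use the relative deviation inequality [4, Theorem 5.1]. If a class has at most $S$ traces on $2n$ points, then with probability at least $1-\delta$ all its sets satisfy

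$$P(A)-P_n(A)\le2\sqrt{P(A)\log(4S/\delta)/n},$$

and therefore $P(A)\le2P_n(A)+4\log(4S/\delta)/n$.

Apply this to $\mathcal A$ with $\delta=1/n$. The vector $\Pi_{\hat s_p}q$ is the restriction to the test points of $g\circ\hat s_p$ for some $g\in\mathcal G$. By (8), with probability at least $1-1/n$,

$$D_p(\hat s_p)^p\le2\|r\|_p^p+C\,\frac{L+\log2n}{n}.$$

Using $D_p\le1$ and (10),

$$E[D_p(\hat s_p)^p]\le C_p\Big(\varepsilon E[\beta]+\varepsilon^{\min(p,2)}+\frac{\log2n}{n}\Big).$$

Now insert (9). If $p<5/2$, the last term is at most $C_p\,\varepsilon\,n^{-(p-1)/3}$, because $1/2+(p-1)/3<1$. If $p\ge5/2$, all three terms are at most $C_p\,\varepsilon^2\log(2n)$. This is the announced bound. □

### A.4 Proofs of Propositions 7 and 8

*Proof of Proposition 7.* Set $\eta=\sqrt{H/n}$, and let $\kappa\in(0,1/8]$ be a small universal constant. The construction depends on integers $M,B\ge1$, a mass $\pi\in(0,1]$ and a height $\delta\in(0,1/(8M)]$. We require

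$$\frac{\pi\delta^2}{B^2\eta^2}\le\kappa^2,\qquad\frac{\pi\delta^2}{MB\eta^2}\le\kappa^2,\qquad\text{and, if }B>1,\quad\frac{n\pi\delta^2}{M}\le\kappa^2.\tag{11}$$

We prove the lower bound $\pi\delta^p/(4B)$, then choose the parameters.

*Step 1: the construction.* The space $\mathcal Y$ contains a point of mass $1-\pi$ at which $Q_0$ and all scores vanish. The remaining mass is uniform on the points

$$(a,j,h,e)\in[M]\times[B]\times[H]\times\{-1,1\}.$$

We call $a$ the level and $j$ the block. Put $o=((a-1)B+j)/(MB+1)$ and $\iota=1/(3MB+3)$. The $H+1$ scores are

$$s^0=o-\iota e,\qquad s^k=o+\iota e\,\mathbf 1\{h=k\}\quad(k\in[H]).$$

The set $\mathcal S_0$ consists of the convex combinations

$$s_\omega=\frac{s^0+\sum_k(1+\omega_k)s^k}{1+\sum_k(1+\omega_k)}=o+\frac{\iota\,\omega_he}{1+\sum_k(1+\omega_k)},\qquad\omega\in\{-1,1\}^H.$$

Thus $s_\omega$ orders the points lexicographically by $(a,j,\omega_he)$.

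For $J\in[B]^M$, and with $\theta_a=1/4+(2a-1)/(4M)$, define

$$Q_{\omega,J}(a,j,h,e)=\theta_a+\delta\times\begin{cases}\operatorname{sign}(j-J_a)&\text{if }j\ne J_a,\\ \omega_he&\text{if }j=J_a.\end{cases}$$

These values lie in $[1/4,3/4]$, and $Q_{\omega,J}$ is a nondecreasing function of $s_\omega$. Draw $\omega$ and $J$ independently and uniformly, and take $Q_0=Q_{\omega,J}$.

*Step 2: reduction to testing.* Let $\hat\omega_{a,h}=1$ if $\hat s(a,J_a,h,1)>\hat s(a,J_a,h,-1)$, and $\hat\omega_{a,h}=-1$ otherwise. If $\hat\omega_{a,h}\ne\omega_h$, these two points are misranked, and their values of $Q_0$ differ by $2\delta$. For any $g\in\mathcal G$, the two values of $|Q_0-g\circ\hat s|^p$ then add up to at least $2\delta^p$. Therefore

$$D_p(\hat s)^p\ge\frac{\pi\delta^p}{B}\cdot\frac1{MH}\sum_{a,h}\mathbf 1\{\hat\omega_{a,h}\ne\omega_h\}.\tag{12}$$

Fix $(a_0,h_0)$, and condition on $J_{a_0}$ and $(\omega_h)_{h\ne h_0}$. Then $\hat\omega_{a_0,h_0}$ is a test based on the sample. Let $\mathbb P_\pm$ be the law of the sample given $\omega_{h_0}=\pm1$, the other $J_a$ being averaged out. Define $\mathbb P_0$ likewise, with $\omega_{h_0}$ replaced by $0$ in the formula for $Q_{\omega,J}$. We claim that

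$$\mathrm{KL}(\mathbb P_\pm\,\|\,\mathbb P_0)\le C\kappa^2.\tag{13}$$

For $\kappa$ small enough, Pinsker's inequality then shows that $\mathbb P_+$ and $\mathbb P_-$ are within $1/2$ in total variation. Each indicator in (12) thus has mean at least $1/4$, which gives the lower bound $\pi\delta^p/(4B)$.

*Step 3: proof of (13).* Condition on which observations fall at the extra point, and on the coordinates $(a_i,j_i,h_i)$ of the others. These have the same law under the three measures. Given them, the data $(e_i,Z_i)$ from different levels are independent. So the divergence in (13) is at most $\sum_aE[\chi_a^2]$, where $\chi_a^2$ is the conditional chi-square divergence at level $a$.

Let $N_a$ count the observations at level $a$, and let $N_{aj}$ count those among them with $j_i=j$ and $h_i=h_0$. Let $f_j$ be the probability mass function of the data at level $a$ when $J_a=j$ and $\omega_{h_0}=0$. No $f_j$ depends on the signs $e_i$ with $h_i=h_0$. When $\omega_{h_0}=\pm1$, the mass function becomes $f_j\Lambda_j$, where

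$$\Lambda_j=\prod_{i:\,(a_i,j_i,h_i)=(a,j,h_0)}(1\pm e_i\tau_i),\qquad\tau_i=\delta\,\frac{Z_i-\theta_a}{\theta_a(1-\theta_a)},\qquad|\tau_i|\le4\delta.$$

Put $\alpha=1+22\delta^2\le2$. Average over the signs $e_i$ with $h_i=h_0$, everything else being fixed. The variables $\Lambda_j-1$ are centered and involve disjoint sets of signs, so they are orthogonal. Their second moments are at most $\alpha^{N_{aj}}-1$. For $a\ne a_0$, writing $\bar f=B^{-1}\sum_jf_j$, we obtain

$$\chi_a^2=\sum_{\text{data}}\frac{\big(B^{-1}\sum_jf_j(\Lambda_j-1)\big)^2}{\bar f}\le\frac1{B^2}\sum_j\big(\alpha^{N_{aj}}-1\big)\sum_{\text{data}}\frac{f_j^2}{\bar f}.$$

Two Bernoulli laws whose parameters lie in $[1/4,3/4]$ and differ by at most $2\delta$ have chi-square divergence at most $22\delta^2$. By convexity of $x\mapsto1/x$,

$$\sum_{\text{data}}f_j^2/\bar f\le\max_{j'}\sum_{\text{data}}f_j^2/f_{j'}\le\tilde\alpha^{N_a},$$

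where $\tilde\alpha=\alpha$ if $B>1$ and $\tilde\alpha=1$ if $B=1$.

Set $\pi_1=\pi/M$, $\pi_2=\pi/(MBH)$ and

$$\mu=2n\pi_2(\alpha-1)=\frac{44\pi\delta^2}{MB\eta^2}.$$

By (11), both $\mu$ and $2n\pi_1(\tilde\alpha-1)$ are at most $44\kappa^2$. The multinomial generating function gives

$$\begin{aligned}E\big[(\alpha^{N_{aj}}-1)\tilde\alpha^{N_a}\big]&=\big(1+\pi_1(\tilde\alpha-1)+\pi_2\tilde\alpha(\alpha-1)\big)^{2n}-\big(1+\pi_1(\tilde\alpha-1)\big)^{2n}\\&\le2\mu\,e^{44\kappa^2+2\mu}\le C\mu.\end{aligned}$$

Hence $\sum_{a\ne a_0}E[\chi_a^2]\le CM\mu/B\le C\kappa^2$, by the first condition in (11).

At level $a_0$, the block $j=J_{a_0}$ is fixed. There $\chi_{a_0}^2\le\alpha^{N_{a_0j}}-1$, whose mean is at most $e^\mu-1\le C\kappa^2$. This proves (13).

*Step 4: the parameters.* Each of the following choices satisfies (11).

1. $M=B=1$, $\pi=1$ and $\delta=\kappa\eta$. The lower bound is $c_p\eta^p$.
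2. $M=B=1$, $\pi=\eta^2$ and $\delta=\kappa$. The lower bound is $c_p\eta^2$.
3. If $\eta\le n^{-1/3}$, take $M=\lceil n^{1/3}\rceil$, $B=\lceil1/(M\eta)\rceil$, $\pi=1$ and $\delta=\kappa/M$. Here $M\eta\le2$, so $B\le3/(M\eta)$. The lower bound is $c_p\,\eta\,n^{-(p-1)/3}$.

If $\eta>n^{-1/3}$, then $\eta\,n^{-(p-1)/3}\le\eta^p$, and the third choice is not needed. The best available choice thus gives $c_p\psi_p(n,H)$. □

*Proof of Proposition 8.* Fix an integer $m\ge3$, and set $\theta=1/(m-1)$ and $N=6n^2$. Let $Y=(y_1,y_2,i,j)$ be uniform on $\{0,1\}^2\times[N]\times[m]$, and let $s_k=y_k$.

Draw $k\in\{1,2\}$ uniformly. Set $Q_0=1/2+\theta(y_k-1/2)$, with the following exceptions. For each $(y_1,y_2,i)$ with $y_1\ne y_2$, choose one value of $j$, uniformly and independently, and set $Q_0=1-y_k$ there.

Taking $g(t)=1/2+\theta(t-1/2)$ shows that $D_1(s_k)\le1/(4(m-1))$. Consider now the other score, $s_{3-k}$. Given $y_{3-k}=0$, the variable $Q_0$ takes the values $0$, $(1-\theta)/2$ and $(1+\theta)/2$ with probabilities $1/(2m)$, $1/2$ and $(m-1)/(2m)$. Its mean absolute deviation from its median is $(3-\theta)/(4m)$. The case $y_{3-k}=1$ is symmetric. Hence

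$$D_1(s_{3-k})\ge\frac{3-\theta}{4m}=\Big(3-\frac4m\Big)\frac1{4(m-1)}.$$

We may assume $c\ge0$. Choose $m$ with $3-4/m>c$, and let $\gamma=(3-4/m-c)/(4(m-1))$.

With probability at least $2/3$, the $2n$ observed values of $i$ are distinct. On that event, after averaging over the exceptions, the labels are independent given the $Y$'s. Their means are $1/2$ when $y_1\ne y_2$, and $1/2+\theta(y_1-1/2)$ when $y_1=y_2$. These do not depend on $k$. Any procedure therefore returns $s_{3-k}$ with average probability at least $1/3$, and hence with probability at least $1/3$ for one of the laws above. □

## References

[1] F. Balabdaoui, C. Durot, and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli*, 25(4B):3276–3310, 2019.

[2] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. In *Proceedings of the ACM Symposium on Theory of Computing*, 2014.

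[3] E. Berta, D. Holzmüller, M. I. Jordan, and F. Bach. Rethinking early stopping: refine, then calibrate. arXiv:2501.19195, 2025.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[5] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *Proceedings of the Conference on Learning Theory*, 2019.

[6] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 36(2):844–874, 2008.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, New York, 2001.

[8] L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9(3):423–449, 2003.

[9] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, New York, 1970.

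[10] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. In *Proceedings of the Conference on Learning Theory*, 2020.

[11] H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In *Advances in Neural Information Processing Systems 26*, 2013.

[12] Z. Ouni, C. Denis, C. Chauvel, and A. Chambaz. Contextual ranking by passive safety of generational classes of light vehicles. Preprint hal-01194515v2, 2016.

[13] E. Pilliat, A. Carpentier, and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Ann. Statist.*, 51(3), 2023. arXiv:2211.04092.

[14] S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electron. J. Stat.*, 7:1249–1271, 2013.

[15] R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61(1):123–137, 1993.

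[16] C. Villani. *Optimal Transport: Old and New*. Springer, Berlin, 2009.

[17] F. Yang and R. F. Barber. Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.*, 13(1):646–677, 2019.

[18] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13(2):768–774, 1985.

[19] C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.*, 30(2):528–555, 2002.
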